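# HOW WELL CAN CONDITIONAL DENSITY BANDWIDTHS SERVE A CONDITIONAL CDF? A SHARP POWER LAW

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Li & Racine choose the bandwidths of their kernel conditional CDF estimator by cross-validating a conditional PDF and rescaling the result. We determine the best uniform guarantee that this strategy can offer. Let $M^*$ be the smallest integrated mean squared error, conditional on the design, that the CDF estimator attains over the search range. Suppose that the data have bounded support, the design density is bounded above and below, and the conditional PDF is Hölder of order $\beta\le4$ in the response. Then the PDF bandwidths, used unchanged, give error $O((M^*)^{\beta/(\beta+1)})$ with high probability. For twice differentiable PDFs the exponent is $2/3$.

With two or more continuous covariates, no rescaling improves this exponent. With three or more, no function of the selected bandwidths and the fitted PDF improves it. These lower bounds use laws that change with the sample size, and a search in which each continuous covariate's bandwidth is either below a fixed cap or infinite. Cross-validating the CDF itself comes within a factor $n^\epsilon$ of $M^*$ for every $\epsilon>0$.

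## 1. INTRODUCTION

Kernel estimators are often tuned for one target and then used for another. A prominent example is the estimator of a conditional cumulative distribution function (CDF) proposed by Li & Racine (2008) for mixed categorical and continuous data. They run the cross-validation method of Hall, Racine & Li (2004) for the conditional probability density function (PDF), and multiply the selected bandwidths by powers of the sample size. For a fixed regular law with relevant covariates, this gives bandwidths of the right order. The strategy is attractive because the PDF selector also decides which covariates matter, and it has been carried into efficiency analysis by Bădin, Daraio & Simar (2010).

Several strands of earlier work bear on it. Hjort & Walker (2001) showed that density-optimal bandwidths oversmooth an unconditional CDF, and Bickel & Ritov (2003) studied when one estimator can serve both a density and its functionals. Li, Lin & Racine (2013) later analyzed cross-validation for the conditional CDF itself at a fixed law, and Brunel, Comte & Lacour (2010) obtained oracle inequalities for projection estimators of it. Leeb & Pötscher (2008) showed that the benefits of removing variables need not be uniform, and we borrow their device of an effect just below the selection threshold. To our knowledge, it has not been determined what PDF bandwidths guarantee for the CDF, or whether a better conversion could guarantee more.

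We answer both questions with a power law. Take the twice differentiable case, under the conditions of Section 2, and let $M^*$ be the best error available to the CDF estimator.

(i) The PDF bandwidths give error at most of order $(M^*)^{2/3}$. No smoothness in the covariates is needed.

(ii) In the worst case no rescaling does better, given at least two continuous covariates. Given at least three, neither does any rule based on the fitted PDF.

(iii) With at least four and seven continuous covariates respectively, the same holds when all second derivatives of the PDF are uniformly bounded. In our examples the converted bandwidths then give error at least of order $n^{-1/2}$, although $n^{-3/4}$ is available.

(iv) This polynomial loss is avoidable, since cross-validating the CDF directly does not incur it.

Section 2 describes the estimators and gives the upper bounds. Section 3 gives the lower bounds and extends them to conditional quantiles. Section 4 concludes, and Appendix A contains the proofs.

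## 2. ESTIMATING A CONDITIONAL CDF WITH PDF BANDWIDTHS

**2.1. The Estimators and Their Errors.** Let $x=(x^c,x^d)\in[0,1]^q\times D$, where $D$ is the finite support of $r\ge0$ categorical variables. Write $x_1,\dots,x_q$ for the continuous components. Integrals over $x$ include summation over $D$. Let $\mu$ be the density of $X$, and let $F(y|x)$ and $f(y|x)$ be the conditional CDF and PDF of $Y$.

A bandwidth vector is $b=(h_0,h_1,\dots,h_q,\lambda)$, with $h_0\in[0,1]$, $h_s\in(0,\infty]$ for $s\ge1$, and $\lambda\in[0,1]^r$. Define

$$K_b(x,z)=L_\lambda(x^d,z^d)\prod_{s=1}^q w\Big(\frac{x_s-z_s}{h_s}\Big),\qquad a_j(x)=\frac{K_b(x,X_j)}{\sum_{l}K_b(x,X_l)},$$

with $0/0=0$. Here $L_\lambda$ is the product of the factors $\lambda_s^{|x^d_s-z^d_s|}$ for ordered, integer-valued variables and $\lambda_s^{I(x^d_s\ne z^d_s)}$ for unordered ones. Setting $h_s=\infty$ removes $x_s$. With $G(v)=\int_{-\infty}^v w$ and $w_h=h^{-1}w(\cdot/h)$, the estimators are

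$$\hat F_b(y|x)=\sum_j a_j(x)\,G\Big(\frac{y-Y_j}{h_0}\Big),\qquad \hat f_b(y|x)=\sum_j a_j(x)\,w_{h_0}(y-Y_j). \tag{1}$$

For $h_0=0$, replace $G$ by $I(Y_j\le y)$. Thus (1) includes both CDF estimators of Li & Racine.

**Condition (C1):** The data $\{Y_i,X_i\}_{i=1}^n$ are i.i.d., and $L^{-1}\le\mu\le L$. For every $x$, the function $f(\cdot|x)$ vanishes outside $[0,1]$ and has Hölder norm of order $\beta$ on $\mathbb R$ at most $L$, where $0<\beta\le4$.

**Condition (C2):** $w$ is a symmetric Lipschitz density, supported on $[-1,1]$ and strictly decreasing on $[0,1]$.

The Hölder norm bounds the derivatives of orders $0,\dots,k$, where $k=\lceil\beta\rceil-1$, and the Hölder constant of order $\beta-k$ of the $k$th derivative.

We judge bandwidths by the integrated mean squared error conditional on the design,

$$M_F(b)=E\Big[\int\!\!\int_{-1}^2\{\hat F_b(y|x)-F(y|x)\}^2dy\,\mu(x)dx\ \Big|\ X_1,\dots,X_n\Big]. \tag{2}$$

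Define $M_f(b)$ in the same way from $\hat f_b-f$. For a data-driven $\hat b$, the quantity $M_F(\hat b)$ is the function (2) evaluated at $\hat b$.

**2.2. Selection of Smoothing Parameters.** Fix any finite cap $h_{\max}>0$, and put $H(b)=\prod_{s=1}^q\min(h_s,1)$. The search range is

$$\mathcal B_n=\big\{b:\ h_0\ge n^{-1},\ \ h_s\in(0,h_{\max}]\cup\{\infty\}\text{ for }1\le s\le q,\ \ nH(b)\ge(\log n)^6\big\}.$$

The benchmark $M^*$ is the infimum of $M_F$ over this range, with all $h_0\in[0,1]$ allowed.

The criterion of Hall et al. (2004), with unit weight function, is

$$CV_f(b)=\frac1n\sum_i\Big\{\int\hat f_{b,-i}(y|X_i)^2dy-2\hat f_{b,-i}(Y_i|X_i)\Big\},$$

where the subscript $-i$ omits observation $i$. Let $\bar b$ minimize it over $\mathcal B_n$. Throughout, ties are broken lexicographically, and a fixed default is used if a minimum is not attained.

**THEOREM 2.1.** *Under (C1) and (C2) there are constants $C$ and $n_0$, depending only on $\beta,L,q,D,w,h_{\max}$, such that for $n\ge n_0$, with probability at least $1-n^{-1}$,*

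$$M_F(\bar b)\le C\,(M^*)^{\beta/(\beta+1)}.$$

For comparison, let $b^F$ minimize over $\mathcal B_n$ the following criterion, of the kind studied by Li et al. (2013):

$$CV_F(b)=\frac1n\sum_i\int_{-1}^2\{I(Y_i\le y)-\hat F_{b,-i}(y|X_i)\}^2dy.$$

**THEOREM 2.2.** *Under (C1) and (C2), for every $\epsilon>0$ and all large $n$, uniformly over the law, $M_F(b^F)\le n^\epsilon M^*$ with probability at least $1-n^{-1}$.*

Both theorems are proved in Appendix A. Theorem 2.2 is of a familiar type. Its role is to show that the benchmark is nearly attainable from the data.

## 3. LOWER BOUNDS FOR CONVERTED BANDWIDTHS

**3.1. Conversion Rules.** Li & Racine convert $\bar b$ into

$$\hat h_0=\bar h_0\,n^{\frac1{5+q}-\frac2{4+q}},\qquad \hat h_s=\bar h_s\,n^{\frac1{5+q}-\frac1{4+q}},\qquad \hat\lambda_s=\bar\lambda_s\,n^{\frac2{5+q}-\frac2{4+q}}. \tag{3}$$

We consider two larger classes of rules. In both, the output $\hat b$ may be any bandwidth vector, inside or outside $\mathcal B_n$.

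Call $b$ and $b'$ *$C_1$-close* if $h_s/h'_s\in[C_1^{-1},C_1]$ for $s=0,\dots,q$, where $\infty/\infty=1$. A measurable rule $\hat b=T_n(\bar b)$ is a *stable conversion* if for every $C_1$ there is a $C_2$, independent of $n$, with the following property. Whenever two inputs are $C_1$-close, the values $\min(\hat h_s,1)$, $s=1,\dots,q$, of the two outputs agree within a factor $C_2$. This class contains (3). It also contains rescaling by arbitrary factors that depend on $n$ and on the set of removed continuous covariates.

A rule is *density based* if $\hat b$ is any measurable function of $n$, $\bar b$, $CV_f(\bar b)$ and the fitted function $\hat f_{\bar b}$. This class contains every conversion, stable or not. It also contains plug-in rules computed from the pilot $\hat f_{\bar b}$ and a known design density.

**THEOREM 3.1.** *Assume (C2), let $0<\beta\le4$, and let $L$ exceed a constant depending on $\beta$ and $D$. Suppose that either*

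*(a) $q\ge2$ and $\hat b$ is a stable conversion, or*

*(b) $q\ge3$ and $\hat b$ is density based.*

*Then there are $c,C>0$ such that, for every large $n$, some law satisfying (C1), with $X$ uniform and $f$ infinitely differentiable, has*

$$M_F(\hat b)\ge c\,n^{-\frac{2\beta}{2\beta+5}}\qquad\text{and}\qquad M^*\le C\,n^{-\frac{2\beta+2}{2\beta+5}}$$

*with probability at least $1-n^{-1}$ in case (a), and at least $1/5$ in case (b).*

The ratio of the two exponents is $\beta/(\beta+1)$. The identity $\hat b=\bar b$ belongs to both classes, so by Theorem 2.1 this is exactly the best uniform exponent in each of them.

The laws in Theorem 3.1 oscillate rapidly in $x$. With more covariates, the same conclusion holds under a uniform bound on the second derivatives.

**THEOREM 3.2.** *Let $\beta=2$, and strengthen (a) to $q\ge4$ and (b) to $q\ge7$. Then the conclusion of Theorem 3.1 holds with the bounds*

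$$M_F(\hat b)\ge c\,n^{-1/2}\qquad\text{and}\qquad M^*\le C\,n^{-3/4},$$

*for laws under which all partial derivatives of $f$ in $(y,x^c)$ of order at most two are bounded by $L$.*

**Remark 3.1.** For $q=4$, the rate $n^{-1/2}$ is the usual rate $n^{-4/(4+q)}$ for an estimator that keeps every covariate. The rate $n^{-3/4}$ is reached by keeping only one.

**Remark 3.2.** The laws depend on $n$, as is usual in worst-case bounds. The theorems do not contradict the fixed-law asymptotics of Li & Racine.

**3.2. The Least Favorable Laws.** Put

$$(p,t)=\big(1,\ n^{-1/(2\beta+5)}\big)\ \text{ for Theorem 3.1},\qquad (p,t)=\big(3,\ n^{-1/8}\big)\ \text{ for Theorem 3.2}.$$

In both theorems, case (a) has $q\ge p+1$ and case (b) has $q\ge2p+1$. Let $\beta_0=\min(\beta,2)$, $\delta=t^\beta$ and $\tau=\delta^{1/\beta_0}$. For a large constant $\omega\ge1$, define two scales by

$$\sigma_1^{-1}=\big\lfloor(n\delta^2\tau/\omega)^{1/p}\big\rfloor,\qquad \sigma_2^{-1}=\big\lfloor(n\delta^2)^{1/(p+1)}\big\rfloor .$$

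Both tend to zero, and

$$n\delta^2\tau\sigma_1^p\to\omega,\qquad n\delta^2\sigma_2^{p+1}\to1,\qquad \sigma_2^p=O(t^{5/2}). \tag{4}$$

Let $J=[1/4,3/4]$. Fix a CDF $F_0$ that maps $J$ onto $J$, and whose density $f_0$ is infinitely differentiable, supported on $[0,1]$ and positive on $(0,1)$. Fix a nonzero, infinitely differentiable $\chi$ supported in $J$. Write $c_\sigma(u)=\cos(\pi u/\sigma)$. For $s=1,\dots,q$ and a small constant $\eta\in(0,1]$, let $\mathbb P_s$ be the law with $X$ uniform and

$$F(y|x)=F_0(y)+\delta t\,\chi(y)\sin(y/t)\sum_{l=1}^pc_{\sigma_1}(x_l)+\eta\delta\,\chi(y)\,c_{\sigma_2}(x_s). \tag{5}$$

The density differs from $f_0$ by $O(\delta)$, and only on $J$, so (5) is a CDF for large $n$. Since $\delta=t^\beta$, the Hölder norm of the density in $y$ is bounded independently of $n$, $\omega$ and $\eta$. In Theorem 3.2 we have $\delta=t^2$ and $\sigma_1,\sigma_2\ge t$, so all its second derivatives are bounded as well.

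The first $p$ covariates are decoys. They move the PDF by $\delta$, but the CDF by only $\delta t$. Fitting them raises the error of the PDF estimator to order $\delta^2$, and at that level the last term in (5) is not worth its variance. Yet that term is the main covariate effect on the CDF. A conversion cannot tell which coordinate carries it, and resolving $p+1$ candidate coordinates at once costs variance $\delta^2$.

**3.3. Conditional Quantiles.** Let $\hat q_\alpha(x)=\inf\{y\in[-1,2]:\hat F_b(y|x)\ge\alpha\}$, with $\inf\emptyset=2$, and let $q_\alpha(x)$ be the true quantile. Fix $0<\alpha_0<1/4$. Define $M_Q(b)$ by replacing the inner integral in (2) with $\int_{\alpha_0}^{1-\alpha_0}\{\hat q_\alpha(x)-q_\alpha(x)\}^2d\alpha$.

**COROLLARY 3.1.** *Theorems 3.1 and 3.2 remain true with $M_Q$ in place of $M_F$, both in the error of $\hat b$ and in the definition of $M^*$.*

The proofs for this section are in Appendix A.

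## 4. CONCLUSIONS

Under (C1) and (C2), cross-validated PDF bandwidths deliver the best CDF error raised to the power $\beta/(\beta+1)$. In the worst case, no stable conversion does better for $q\ge2$, and no density based rule does better for $q\ge3$. A better exponent then requires returning to the data, as direct cross-validation does. We have not determined the exact exponent for $\beta>4$, or in dimensions below those stated in Theorems 3.1 and 3.2. Nor do we claim that the rescaled bandwidths (3) inherit the upper bound of Theorem 2.1.

## APPENDIX A: PROOFS

Throughout, $n$ is large. The positive constants $c,C$ and all $o(1)$ terms are uniform over the laws and bandwidths considered. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[-1,2]$, and put $N=nH(b)$.

For a function $g$ of $y$, let $g_*=w_{h_0}*g$, with $g_*=g$ if $h_0=0$. If $g$ has bounded Hölder norm of order $\beta$, the symmetry of $w$ gives

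$$\sup_y|g_*-g|\le Ch_0^{\beta_0}. \tag{A.1}$$

Define

$$m_k(x)=\int K_b(x,z)^k\mu(z)dz,\qquad P_b\varphi(x)=\frac1{m_1(x)}\int K_b(x,z)\varphi(z)\mu(z)dz .$$

By (C1) and (C2), $m_1\asymp m_2\asymp H(b)$ uniformly in $x$, including at the boundary.

**Lemma A.1.** *With probability at least $1-n^{-2}$, simultaneously for all $x$ and all bandwidth vectors with $N\ge(\log n)^6$,*

$$\sum_jK_b(x,X_j)\asymp N,\qquad \sum_ja_j(x)^2=(1+o(1))\frac{m_2(x)}{n\,m_1(x)^2},$$

$$\Big|\sum_ja_j(x)\varphi(X_j)-P_b\varphi(x)\Big|\le C\sqrt{\frac{\log n}N}.$$

*Here $\varphi$ ranges over all the functions $f(y|\cdot)$ and $F(y|\cdot)$, and one further prescribed function bounded by one. The bounds also hold with any one observation omitted. The leave-one-out weights $a_{ij}$ at $x=X_i$, with $a_{ii}=0$, satisfy*

$$a_{ij}\le C/N,\qquad \sum_ja_{ij}=1,\qquad \sum_ia_{ij}\le C. \tag{A.2}$$

*Proof.* Fix $x$, $b$ and $\varphi$. The sums over $j$ of $K_b(x,X_j)$, $K_b(x,X_j)^2$ and $K_b(x,X_j)\varphi(X_j)$ have bounded terms and variances at most $CN$. By Bernstein's inequality, each is within $C\sqrt{N\log n}$ of its mean, except with probability smaller than any prescribed power of $n^{-1}$.

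Use the parameters $x$, $y\in[-1,2]$, $\lambda$ and $1/h_s\in[0,n]$. The sums and their means are Hölder continuous in these parameters, with constants polynomial in $n$. A union bound over a net of polynomial size therefore makes the bounds simultaneous. Taking ratios gives the first three claims.

Omitting an observation changes each sum by $O(1)$. The last bound in (A.2) follows from the symmetry of $K_b$. □

Define the deterministic quantities

$$\Delta_x=\{P_bf(\cdot|x)\}_*-f(\cdot|x),\qquad B(b)=\int\|\Delta_x\|^2\mu(x)dx,$$

$$V(b)=\frac{\kappa}{nh_0}\int\frac{m_2(x)}{m_1(x)^2}\mu(x)dx\asymp\frac1{Nh_0},\qquad R(b)=B(b)+V(b),$$

where $\kappa=\int w^2$ and $P_b$ acts on the covariate.

**Lemma A.2.** *We have $B(b)\ge ch_0^4$. Hence, on $\mathcal B_n$,*

$$R(b)\ge cN^{-4/5}\ge cn^{-4/5}\qquad\text{and}\qquad (\log n)/N=o(R(b)).$$

*Proof.* Let $\nu$ be the probability measure with density proportional to $m_1\mu$. This density is at most $C\mu$. Since $K_b$ is symmetric, $\int P_b\varphi\,d\nu=\int\varphi\,d\nu$. Convolution with $w_{h_0}$ adds $h_0^2\int v^2w(v)dv$ to the second moment of a density. Therefore

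$$\int\!\!\int y^2\Delta_x(y)\,dy\,d\nu(x)=h_0^2\int v^2w(v)dv .$$

The Cauchy–Schwarz inequality gives the first claim. For the others, minimize $h_0^4+(Nh_0)^{-1}$ over $h_0$ and use $N\ge(\log n)^6$. □

The next lemma follows the classical route to asymptotic optimality of Stone (1984) and Härdle & Marron (1985). We prove it because we need uniformity over the law.

**Lemma A.3.** *There is an event $\mathcal E$ of probability at least $1-n^{-1}$, contained in the event of Lemma A.1, on which, uniformly over $b\in\mathcal B_n$,*

$$M_f(b)=(1+o(1))R(b),\qquad CV_f(b)-CV_0=(1+o(1))R(b),$$

*where $CV_0$ does not depend on $b$.*

*Proof.* Work on the event of Lemma A.1. Put $f_j=f(\cdot|X_j)$ and $e_j=w_{h_0}(\cdot-Y_j)-(f_j)_*$. Since $f_j\le L$, we always have $\|e_j\|^2=\kappa/h_0+O(1)$. The conditional bias of $\hat f_b(\cdot|x)$ is $\Delta_x+O(\sqrt{\log n/N})$. The first assertion now follows from Lemmas A.1 and A.2.

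For the second, set

$$CV_0=\frac1n\sum_i\{\|f_i\|^2-2f_i(Y_i)\},\qquad \zeta_i(g)=g(Y_i)-\langle g,f_i\rangle,$$

$$g_i=\sum_ja_{ij}(f_j)_*-f_i,\qquad d_i=g_i+\sum_ja_{ij}e_j .$$

Then

$$CV_f(b)-CV_0=\frac1n\sum_i\{\|d_i\|^2-2\zeta_i(d_i)\}=S+W+\Lambda+U, \tag{A.3}$$

where

$$S=\frac1n\sum_i\|g_i\|^2,\qquad W=\frac1n\sum_{i,j}a_{ij}^2\|e_j\|^2,$$

$$\Lambda=\frac2n\sum_j\Big\{\Big\langle e_j,\sum_ia_{ij}g_i\Big\rangle-\zeta_j(g_j)\Big\},$$

$$U=\sum_{j\ne l}\phi_{jl},\qquad \phi_{jl}=\frac1n\Big\{\Big(\sum_ia_{ij}a_{il}\Big)\langle e_j,e_l\rangle-2a_{jl}\,\zeta_j(e_l)\Big\}.$$

Fix $b$. Each bound below can be made to fail with probability smaller than any prescribed power of $n^{-1}$.

*The terms $S$ and $W$.* Bernstein's inequality gives

$$\frac1n\sum_i\|\Delta_{X_i}\|^2=B+O\Big(\sqrt{\frac{B\log n}n}+\frac{\log n}n\Big). \tag{A.4}$$

Also, the sample mean of $m_2/m_1^2\asymp1/H$ is $1+o(1)$ times its expectation. Lemmas A.1 and A.2 then give $S=B+o(R)$ and $W=V+o(R)$.

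*The term $\Lambda$.* Condition on the design. We have $\langle e_j,g\rangle=\zeta_j(g_*)$ and $\operatorname{Var}\zeta_j(g)\le L\|g\|^2$. By (A.2), the summands of $\Lambda$ are independent, centered and bounded by $C/n$. Moreover,

$$\sum_j\Big\|\sum_ia_{ij}g_i\Big\|^2\le C\sum_{i,j}a_{ij}\|g_i\|^2=CnS .$$

Their total variance is thus at most $CS/n$, and Bernstein's inequality gives

$$|\Lambda|\le C\Big(\sqrt{\frac{S\log n}n}+\frac{\log n}n\Big)=o(R). \tag{A.5}$$

*The term $U$.* Still conditioning on the design, $\phi_{jl}$ has mean zero in either response given the other. Also,

$$\langle e_j,e_l\rangle=(w_{h_0}*w_{h_0})(Y_j-Y_l)+O(1),\qquad \zeta_j(e_l)=w_{h_0}(Y_j-Y_l)+O(1).$$

Each of these is bounded by $C/h_0$, and has second moment at most $C/h_0$ given either response. By (A.2), the coefficients $\sum_ia_{ij}a_{il}$ and $a_{jl}$ are at most $C/N$, with bounded row and column sums.

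The variables $U_l=\sum_{j<l}(\phi_{jl}+\phi_{lj})$ are martingale differences. Given $Y_l$, the variable $U_l$ is a sum of independent centered terms, each bounded by $CV/n$, with total variance at most $CV/n^2$. Bernstein's inequality gives $\|U_l\|_{L^k}\le C_k(\sqrt V+V)/n$ for every $k\ge2$.

Burkholder's inequality (Hall & Heyde 1980, Theorem 2.10), followed by Minkowski's, gives $\|U\|_{L^k}^2\le C_k\sum_l\|U_l\|_{L^k}^2$. Since $nR\ge cn^{1/5}$,

$$\|U\|_{L^k}\le C_k(\sqrt V+V)/\sqrt n\le C_kR\,n^{-1/10}.$$

Markov's inequality with large $k$ now gives $|U|\le Rn^{-1/20}$.

Finally, on the event of Lemma A.1, both $CV_f$ and $R$ are Lipschitz on $\mathcal B_n$ in $h_0$, $\lambda$ and the $1/h_s$, with constants polynomial in $n$. As $R\ge cn^{-4/5}$, a union bound over a net of polynomial size completes the proof. □

**Proof of Theorem 2.1.** Work on $\mathcal E$. Since $\hat F_b-F$ is the integral of $\hat f_b-f$ from $-1$, we have $M_F\le9M_f$ on $\mathcal B_n$. Lemma A.3 gives

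$$M_F(\bar b)\le C\inf_{\mathcal B_n}M_f. \tag{A.6}$$

Let $b$ be any vector in the range defining $M^*$, and put $\rho=M_F(b)\le3$. We have $\int_{-1}^2G((y-Y_j)/h_0)dy=2-Y_j$. Also $\operatorname{Var}(Y_j|X_j)\ge c$, because $f\le L$. By the Cauchy–Schwarz inequality,

$$c\le\int_{-1}^2\operatorname{Var}\Big\{G\Big(\frac{y-Y_j}{h_0}\Big)\,\Big|\,X_j\Big\}dy\le3. \tag{A.7}$$

Hence $\rho\ge c\int\sum_ja_j(x)^2\mu(x)dx\ge c/n$.

Let $\Gamma_x$ be the conditional bias of $\hat F_b(\cdot|x)$. It vanishes outside $[-1,2]$, and its derivative $\Gamma_x'$ has Hölder norm at most $2L$. Take a smooth kernel $k$ supported on $[-1,1]$, with integral one and vanishing moments of orders $1$, $2$ and $3$. For $0<u\le1$, write $k_u=u^{-1}k(\cdot/u)$ and

$$\Gamma_x'=\Gamma_x*k_u'+(\Gamma_x'-\Gamma_x'*k_u).$$

This gives the standard interpolation bound $\|\Gamma_x'\|\le C(\|\Gamma_x\|/u+u^\beta)$. With $u=(\rho/3)^{1/(2\beta+2)}$, it follows that

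$$\int\|\Gamma_x'\|^2\mu(x)dx\le Cu^{2\beta}.$$

Obtain $b'$ from $b$ by replacing $h_0$ with $\max(h_0,u^2)$. Then $b'\in\mathcal B_n$, since $\rho\ge c/n$. By (A.1), the conditional bias of $\hat f_{b'}(\cdot|x)$ differs from $\Gamma_x'$ by at most $Cu^{2\beta_0}$. This is at most $Cu^\beta$, because $\beta\le4$. The integrated variance of $\hat f_{b'}$ is at most $C\rho/u^2\le Cu^{2\beta}$. Thus

$$M_f(b')\le Cu^{2\beta}\le C\rho^{\beta/(\beta+1)} .$$

Combine this with (A.6) and take the infimum over $b$. □

**Proof of Theorem 2.2.** Put $F_i=F(\cdot|X_i)$ and $\xi_i=I(Y_i\le\cdot)-F_i$. The quantity $CV_F(b)-n^{-1}\sum_i\|\xi_i\|^2$ has the expansion (A.3), now with

$$e_j=G\Big(\frac{\cdot-Y_j}{h_0}\Big)-(F_j)_*,\qquad g_i=\sum_ja_{ij}(F_j)_*-F_i,\qquad \zeta_i(g)=\langle\xi_i,g\rangle .$$

By (A.7), the conditional mean of $W$ is of exact order $1/N$. It is a sum over $j$ of independent terms bounded by $C/(nN)$, so Hoeffding's inequality gives $W\asymp1/N$. The inequality in (A.5) holds as before, and gives $|\Lambda|\le S/2+C(\log n)/n$.

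The inner products in $U$ are now bounded. The martingale argument therefore gives $\|U\|_{L^k}\le C_k(nN)^{-1/2}$, and hence

$$|U|\le n^{\epsilon/4}(nN)^{-1/2}\le W/2+Cn^{\epsilon/2-1}.$$

The same net argument shows that, with probability at least $1-n^{-1}$,

$$(S+W)(b^F)\le3\inf_{\mathcal B_n}(S+W)+Cn^{\epsilon/2-1}.$$

Let $B_F$ be $B$ with $F$ in place of $f$. By Lemma A.1, (A.7) and the analogue of (A.4), both $S+W$ and $M_F$ are within a factor $C\log n$ of $B_F+1/N$. Therefore

$$M_F(b^F)\le C(\log n)^4\Big\{\inf_{\mathcal B_n}M_F+n^{\epsilon/2-1}\Big\}.$$

Raising a value $h_0<1/n$ to $1/n$ changes the bias by $O(1/n)$, and changes the variance by a bounded factor. So the last infimum is at most $CM^*$. Since $M^*\ge c/n$, the result follows. □

We now consider the laws (5). Under the uniform design, $P_b$ acts on a function of $x_l$ alone through the one-dimensional smoother with bandwidth $h_l$, which we denote by $P_{h_l}$. The further function in Lemma A.1 is taken to be $c_{\sigma_2}(x_s)$.

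**Lemma A.4.** *If $1/\sigma$ is a positive integer, then uniformly on $[0,1]$,*

$$|P_hc_\sigma-c_\sigma|\le C(h/\sigma)^2,\qquad |P_hc_\sigma|\le C\sigma/\min(h,1).$$

*Proof.* Expand $c_\sigma$ to first order, with remainder $O(h^2/\sigma^2)$. At distance at least $h$ from the boundary, the linear term integrates to zero. Closer to the boundary, $|c_\sigma'|\le\pi^2h/\sigma^2$, because $c_\sigma'(0)=c_\sigma'(1)=0$. This proves the first bound.

For the second, integration by parts bounds the numerator of $P_hc_\sigma$ by $C\sigma$. Its denominator is at least $c\min(h,1)$. □

In the next two lemmas, $A\ge1$ is a large constant that does not depend on $\omega$ or $\eta$.

**Lemma A.5.** *The constants $\omega$ and $\eta$ can be chosen so that, under each $\mathbb P_s$ and on $\mathcal E$, every minimizer of $CV_f$ over $\mathcal B_n$ satisfies*

$$\bar h_0\asymp\tau,\qquad \bar h_l\asymp\sigma_1\quad(1\le l\le p),\qquad \bar h_l=\infty\quad(l>p).$$

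*Proof.* Put $\psi(y)=\{t\chi(y)\sin(y/t)\}'$. Then $\psi$ is bounded and $\|\psi\|^2\to\|\chi\|^2/2$. Integration by parts gives $|\psi_*|\le Ct/h_0$. From (5),

$$\Delta_x=(f_0)_*-f_0+\delta\sum_{l\le p}\big\{\psi_*\,P_{h_l}c_{\sigma_1}(x_l)-\psi\,c_{\sigma_1}(x_l)\big\}+O(\eta\delta). \tag{A.8}$$

*Step 1: failing to resolve a decoy is costly.* Fix $l\le p$, multiply (A.8) by $c_{\sigma_1}(x_l)$, and integrate against $\mu$. Terms that do not involve $x_l$ vanish, which leaves

$$\delta\Big\{\psi_*\int_0^1c_{\sigma_1}\,P_{h_l}c_{\sigma_1}-\frac\psi2\Big\}+O(\eta\delta).$$

If $h_0\ge At$ or $\min(h_l,1)\ge A\sigma_1$, the first term in braces is $O(1/A)$. Hence, for large $A$ and small $\eta$,

$$B(b)\ge c_1\delta^2\quad\text{if }h_0\ge At,\text{ or if }\min(h_l,1)\ge A\sigma_1\text{ for some }1\le l\le p. \tag{A.9}$$

Here $c_1$ does not depend on $\omega$ or $\eta$.

*Step 2: a better choice exists.* For a constant $\theta\in(0,1)$, let $b^\circ\in\mathcal B_n$ have $h_0=\theta\tau$, $h_l=\theta\sigma_1$ for $1\le l\le p$, $h_l=\infty$ for $l>p$, and all components of $\lambda$ equal to one. By (A.1), Lemma A.4 and (4),

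$$R(b^\circ)\le C\delta^2\Big(\theta^{2\beta_0}+\eta^2+\frac1{\omega\theta^{p+1}}\Big).$$

Choose $\theta$ small, and then $\omega$ large, so that $R(b^\circ)\le c_1\delta^2/3$ for all small $\eta$. Lemma A.3 now gives

$$R(\bar b)<c_1\delta^2,\qquad R(\bar b)-\inf_{\mathcal B_n}R=o(\delta^2). \tag{A.10}$$

*Step 3: the orders of $\bar h_0,\dots,\bar h_p$.* By (A.9), $\bar h_l<A\sigma_1$ for $1\le l\le p$. Also $\bar h_0\le C\tau$. For $\beta\le2$ this follows from (A.9), since $\tau=t$. For $\beta>2$ it follows from Lemma A.2, since $\tau=\delta^{1/2}$. With (4), these upper bounds imply

$$V(\bar b)\ge c_2\delta^2, \tag{A.11}$$

where $c_2$ does not depend on $\eta$. Conversely, $V(\bar b)<c_1\delta^2$ gives $\bar h_0H(\bar b)\ge c\tau\sigma_1^p$. Together with the upper bounds, this gives matching lower bounds for $\bar h_0,\dots,\bar h_p$.

*Step 4: the other continuous covariates are removed.* Under the uniform design, $V(b)$ depends on $h_l$ only through the factor

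$$v(h_l)=\int_0^1\frac{\int_0^1w((x-z)/h_l)^2dz}{\{\int_0^1w((x-z)/h_l)dz\}^2}\,dx .$$

We have $v(\infty)=1$. For finite $h$, (C2) makes the Cauchy–Schwarz inequality strict, so $v(h)>1$. The function $v$ is continuous and tends to infinity at zero. Thus $v\ge1+c_3$ on $(0,h_{\max}]$ for some $c_3>0$.

Suppose that $\bar h_l<\infty$ for some $l>p$. Replace it by $\infty$ to obtain $b'\in\mathcal B_n$. Only the remainder in (A.8) changes, so $B(b')\le B(\bar b)+C\eta\delta^2$. By (A.11),

$$R(\bar b)-R(b')\ge\Big(\frac{c_2c_3}{1+c_3}-C\eta\Big)\delta^2 .$$

For a sufficiently small fixed $\eta$, this contradicts (A.10). □

From now on $\omega$ and $\eta$ are fixed. Let $M_J\le M_F$ denote (2) with $y$ restricted to $J$.

**Lemma A.6.** *Under $\mathbb P_s$ and on $\mathcal E$:*

*(i) $M^*\le C\delta^2t^2$.*

*(ii) For every $A'\ge1$ there is a $c>0$ such that $M_J(b)\ge c\delta^2$ for every bandwidth vector $b$ with*

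$$\min(h_s,1)\ge A\sigma_2\qquad\text{or}\qquad H(b)\le A'\sigma_2^{p+1}. \tag{A.12}$$

*Proof.* (i) Take $h_0=0$ and $h_s=\sigma_2\sqrt t$, and remove all other covariates. By (4), $N=n\sigma_2\sqrt t\ge c(\delta t)^{-2}$. So this vector is allowed in the definition of $M^*$, and its integrated variance is $O(\delta^2t^2)$.

The decoys contribute $O(\delta t)$ to the conditional bias. By Lemmas A.1 and A.4, the last term of (5) contributes $O(\delta t+\delta\sqrt{\log n/N})$, which is also $O(\delta t)$.

(ii) Suppose first that $H(b)\le A'\sigma_2^{p+1}$. The map $z\mapsto\int_JG((y-z)/h_0)dy$ has slope at most $-c$ on $J$, uniformly in $h_0\in[0,1]$. Since $f\ge c$ on $J$, the lower bound in (A.7) remains true with the integral restricted to $J$.

Let $k(x)$ be the number of observations with $K_b(x,X_j)>0$. If $k(x)\ge1$, then $\sum_ja_j(x)^2\ge1/k(x)$. If $k(x)=0$, then $\hat F_b=0$, while $F\ge1/4$ on $J$. In either case the error at $x$ is at least $c/(1+k(x))$. We have $\int k(x)\mu(x)dx\le2^qnH(b)$, so Jensen's inequality and (4) give

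$$M_J(b)\ge\frac c{1+2^qnH(b)}\ge c\delta^2 .$$

In the remaining case, $H(b)>\sigma_2^{p+1}$ and $\min(h_s,1)\ge A\sigma_2$. Then $N\ge c\delta^{-2}\ge(\log n)^6$. By Lemmas A.1 and A.4, the conditional bias is

$$\{(F_0)_*-F_0\}(y)-\eta\delta\,\chi(y)c_{\sigma_2}(x_s)+O(\eta\delta/A)+o(\delta).$$

The first two terms are orthogonal under $dy\,\mu(x)dx$, because $c_{\sigma_2}$ has mean zero. The norm of the bias over $y\in J$ is therefore at least $\eta\delta(\|\chi\|/\sqrt2-C/A)-o(\delta)$. For large $A$, this is at least $c\delta$. □

**Proof of Theorems 3.1 and 3.2.** The two rates in each theorem are $\delta^2$ and $\delta^2t^2$. By Lemma A.6, it suffices to find an $s$ such that, with the required $\mathbb P_s$-probability, $\mathcal E$ occurs and $\hat b$ satisfies (A.12).

*Case (a).* By Lemma A.5, on $\mathcal E$ the vector $\bar b$ is $C_1$-close to $b^\circ$ for a constant $C_1$. The vector $b^\circ$ is deterministic and does not depend on $s$. Let $h_l^\circ$ denote the bandwidths of $T_n(b^\circ)$. By stability, $\min(\hat h_l,1)$ and $\min(h_l^\circ,1)$ agree within a factor $C_2$.

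If $\min(h_s^\circ,1)\ge C_2A\sigma_2$ for some $s\ge1$, choose that $s$. The first alternative in (A.12) then holds on $\mathcal E$.

Otherwise, choose $s=1$. On $\mathcal E$ we have $H(\hat b)\le(C_2^2A\sigma_2)^q$. Since $q\ge p+1$, the second alternative holds with $A'=(C_2^2A)^q$.

*Case (b).* Let $Z$ consist of the responses, the categorical covariates and the first $p$ continuous covariates of all observations. For $s>p$, integrating over $x_s$ removes the last term of (5). So $Z$ has the same law under $\mathbb P_{p+1},\dots,\mathbb P_q$.

Restrict the cross-validation to vectors in $\mathcal B_n$ with $h_l=\infty$ for all $l>p$. Its minimizer, its minimum value and the resulting fitted PDF are functions of $Z$. Apply the given rule to them, and call the output $\tilde b(Z)$. By Lemma A.5, the restricted and unrestricted problems have the same minimizers on $\mathcal E$. Hence $\hat b=\tilde b(Z)$ on $\mathcal E$.

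Take $A'=A^{p+1}$. Every bandwidth vector satisfies (A.12) for at least one $s\in\{p+1,\dots,2p+1\}$. Indeed, if the first alternative fails for all of these $p+1$ indices, then the second holds. As $Z$ has a common law, there is an $s$ for which $\tilde b(Z)$ satisfies (A.12) with $\mathbb P_s$-probability at least $1/(p+1)$. Intersecting with $\mathcal E$ leaves probability at least $1/4-1/n\ge1/5$. □

**Proof of Corollary 3.1.** It suffices to show that $cM_J(b)\le M_Q(b)\le CM_F(b)$ under the laws (5). Fix $x$ and the data, and suppress $x$ and $b$.

Let $y\in J$ and $0<z<1/4-\alpha_0$. If $\hat F(y)>F(y)+z$, then at $\alpha=F(y)+z$ we have $\hat q_\alpha\le y\le q_\alpha-z/L$. If $\hat F(y)<F(y)-z$, then at $\alpha=F(y)-z$ we have $\hat q_\alpha\ge y\ge q_\alpha+z/L$. Since $f\ge c$ on $J$, a change of variables gives the following comparison of Lebesgue measures:

$$\big|\{y\in J:|\hat F(y)-F(y)|>z\}\big|\le C\,\big|\{\alpha\in[\alpha_0,1-\alpha_0]:|\hat q_\alpha-q_\alpha|\ge z/L\}\big| .$$

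Integrate against $z\,dz$. As $|\hat F-F|\le1$, the restriction on $z$ costs only a constant factor. Averaging over $x$ and the responses gives $M_J\le CM_Q$.

Conversely, there is a $z_0>0$ such that $f\ge c$ within distance $z_0$ of every $q_\alpha$ with $\alpha\in[\alpha_0,1-\alpha_0]$. For $0<z<z_0$, the inequality $|\hat q_\alpha-q_\alpha|>z$ implies $|\hat F(y)-F(y)|\ge cz$ at $y=q_\alpha+z$ or at $y=q_\alpha-z$. Change variables using $f\le L$, integrate against $z\,dz$, and use $|\hat q_\alpha-q_\alpha|\le3$. This gives $M_Q\le CM_F$. □
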